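# Every log-linear MLE is a limit of two-way quasi-independence MLEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coons and Sullivant showed that a two-way quasi-independence model has rational maximum likelihood estimator (MLE) exactly when every cycle of length at least six in its bipartite graph has at least two chords. We show that if only one chord is required, the estimator becomes universal, in a limit where certain cell counts tend to infinity. For any log-linear model with an integer design matrix, the fitted values on positive data are such limits for one fixed chordal bipartite table that depends linearly on the data. The same holds for every positive, analytic, algebraic function on a closed simplex. For 0/1 design matrices with $r$ columns, the smallest such table has $r^{(1/2+o(1))r}$ rows and columns in the worst case.

## 1. Introduction

Coons and Sullivant [7] determined which two-way independence models with structural zeros have rational MLE. In those cases they wrote each fitted value as a ratio of products of linear forms. Two-way models look very special among log-linear models, since their design matrices are totally unimodular. One might therefore hope that the MLE keeps some restricted form beyond the rational case, at least when the toric ideal is still generated by $2\times2$ minors. The examples in this paper show that, once limits are taken, these models already contain every log-linear model.

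A *pattern* is a set of cells $S\subset[m]\times[n]$, and its *size* is $m+n$. We view the cells as the edges of a bipartite graph $G_S$ on the rows and columns. The pattern is *chordal bipartite* if each cycle of length at least six has a chord, and *doubly chordal bipartite* if each such cycle has at least two.

A *product table* on $S$ is a table $(s_it_j)_{ij\in S}$ with all $s_i,t_j>0$. Suppose a table $U\in\mathbb R^S_{\ge0}$ has the same row and column sums, or *margins*, as some positive table. Then exactly one product table has these margins. We call it the *fitted table* $\operatorname{Fit}_S(U)$. Dividing it by its total gives the MLE in the quasi-independence model.

**Definition 1.1.** Let $X\subset\mathbb R^q_{\ge0}$ and $f:X\to\mathbb R^r_{>0}$. A pattern $S$ *simulates* $f$ if there are tables $D,U_1,\dots,U_q\in\mathbb R^S_{\ge0}$ and cells $z_1,\dots,z_r\in S$ such that
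$$f_k(x)=\lim_{N\to\infty}\operatorname{Fit}_S\big(ND+x_1U_1+\dots+x_qU_q\big)_{z_k}$$
for all $x\in X$ and all $k$. The fitted tables are required to exist for all $N>0$. The simulation is *exact* if $D=0$.

The pattern, tables and cells do not depend on $x$ or $N$. We say that $S$ simulates a model if it simulates the map from positive data to the fitted values of that model.

**Theorem 1.2.** *Every log-linear or log-affine model with an integer design matrix is simulated by a chordal bipartite pattern. It is also simulated by a pattern with no 4-cycles.*

The obstructions to rationality in [7] are chordless cycles of length at least six and the double square, which is a 6-cycle with exactly one chord. Theorem 1.2 says that excluding only one of the two still leaves a universal class. The next theorem describes what changes between two chords and one.

Let $\Delta$ be the closed probability simplex in $\mathbb R^q$, with $q\ge2$. A function is *analytic on* $\Delta$ if it is real analytic on a neighborhood of $\Delta$ in its affine span. It is *algebraic* if it is algebraic over the field of real rational functions on that span.

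**Theorem 1.3.** *Let $f$ be a positive analytic function on $\Delta$.*

1. *Some doubly chordal bipartite pattern simulates $f$ if and only if $f$ is a ratio of products of linear forms.*
2. *Some chordal bipartite pattern simulates $f$ if and only if $f$ is algebraic.*

Part (1) follows quickly from [7]. Part (2) applies, for instance, to a positive simple root of the general polynomial of any degree, as its coefficients vary in a small simplex.

The patterns we construct can be large, and we prove a matching lower bound.

**Theorem 1.4.** *Let $\nu(r)$ be the least integer such that every log-linear model with a 0/1 design matrix with $r$ columns is simulated by some pattern of size at most $\nu(r)$. Then*
$$\nu(r)=r^{(1/2+o(1))r}.$$
*The same estimate holds if the patterns must be chordal bipartite.*

Finally, we remove the limit in two cases.

**Theorem 1.5.**

1. *Every logistic regression model with nonzero integer covariate vectors is simulated exactly by a pattern with two cells in each row, that is, by a Bradley–Terry model.*
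2. *Every quotient of two polynomials that are positive on $\Delta$ is simulated exactly by a chordal bipartite pattern.*

Work since [7] has described the structure of the rational models and bounded degrees. Coons, Harrington and Paul [6] expressed the rational two-way models as iterated toric fiber products. Améndola, Oldekop and Wiesmann [2] proved the conjecture of [7] that the maximum likelihood degree cannot increase on passing to a face. Rowland and Wu [13] conjectured an explicit equation for the entries of a scaled matrix, and a proof is presented in [5, Section 11].

The closest universality theorem we know is that of De Loera and Onn [9], who represent every rational polytope as a three-way transportation polytope. Total unimodularity rules out the analogous polyhedral statement for two-way tables. To our knowledge, no simulation of general log-linear estimators by two-way tables was known.

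Section 2 gathers standard facts about fitted values. Section 3 uses box splines to turn an arbitrary integer matrix into a weighted directed graph. Section 4 converts this graph into a table and proves Theorem 1.2. Theorems 1.3, 1.4 and 1.5 are proved in Sections 5, 6 and 7.

## 2. Log-Affine Models and their Fitted Values

Let $A\in\mathbb Z^{d\times r}$ have columns $a_1,\dots,a_r$, and let $c\in\mathbb R^r_{>0}$. As usual, the row span of a design matrix contains the all-ones vector. Adding that vector as a row does not change the model, so we take it to be the first row. The *log-affine model* $(A,c)$ consists of the vectors
$$\big(c_k\exp\langle a_k,\beta\rangle\big)_{k\in[r]},\qquad\beta\in\mathbb R^d.$$
It is *log-linear* if all $c_k=1$. We work with expected counts, so these vectors are not normalized. The product tables on a pattern form a log-linear model.

**Theorem 2.1** (Birch's theorem; see [16, Chapter 7]). *Let $u\ge0$, and suppose $Au=Au'$ for some positive $u'$. Then the model contains exactly one vector $\hat u=\operatorname{Fit}_{A,c}(u)$ with $A\hat u=Au$. The MLE is $\hat u/\sum_ku_k$.*

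**Corollary 2.2.** *Let $\mu$ be a map from $\Delta$ to the model such that $A\mu(x)$ is linear in $x$. Let $u_1,\dots,u_q$ be the values of $\mu$ at the vertices of $\Delta$. Then $\mu(x)=\operatorname{Fit}_{A,c}(\sum_ix_iu_i)$ for all $x\in\Delta$.*

*Proof.* By linearity, $A\mu(x)=A\sum_ix_iu_i$. ∎

For a nonnegative table $T$ and a positive table $P$, put
$$\mathrm{KL}(T,P)=\sum_{ij\in S}\Big(T_{ij}\log\frac{T_{ij}}{P_{ij}}-T_{ij}+P_{ij}\Big),$$
with $0\log0=0$. Every summand is nonnegative. We need the following consequence of the Pythagorean identity [8].

**Lemma 2.3.** *If $\hat T=\operatorname{Fit}_S(T)$ and $P$ is a product table, then $\mathrm{KL}(T,\hat T)\le\mathrm{KL}(T,P)$.*

*Proof.* We have
$$\mathrm{KL}(T,P)-\mathrm{KL}(T,\hat T)-\mathrm{KL}(\hat T,P)=\sum_{ij\in S}(T_{ij}-\hat T_{ij})\log\frac{\hat T_{ij}}{P_{ij}}.$$
The logarithm is a function of $i$ plus a function of $j$, and $T-\hat T$ has zero margins. So the right side vanishes. ∎

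We also recall the formula for the rational case. A *clique* is a rectangle of cells contained in $S$, and $C^+$ is the sum of the data over a set of cells $C$. Let $\mathrm{Max}(ij)$ be the set of maximal cliques containing $ij$. Let $\mathrm{Int}(ij)$ consist of the maximal sets among their pairwise intersections.

**Theorem 2.4** ([7, Theorem 5.4]). *If $S$ is doubly chordal bipartite and $U$ is positive, then*
$$\operatorname{Fit}_S(U)_{ij}=\frac{U_{i+}U_{+j}\prod_{C\in\mathrm{Int}(ij)}C^+}{\prod_{C\in\mathrm{Max}(ij)}C^+}.$$

**Remark 2.5.** This rational function is unchanged by adding a table with zero margins to $U$. By unique factorization, so is each linear factor that remains in lowest terms. Hence, whenever $U$ has the margins of a positive table, those factors are positive and the reduced formula is valid.

## 3. Circulations from Box Splines

In this section $A\in\mathbb Z^{d\times r}$ is any matrix with nonzero columns, and $Z=A[0,1]^r$ is its zonotope. A *circulation* on a directed graph is a real function on the edges whose inflow equals its outflow at every vertex.

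**Proposition 3.1.** *There is a connected directed multigraph $H$, with vertices in $Z\cap\mathbb Z^d$, in which each edge $e$ has a type $k(e)\in[r]$ and a positive integer weight $w_e$, such that the following hold.*

1. *An edge of type $k$ goes from some vertex $v$ to $v+a_k$.*
2. *For every $b\in\ker A$, the function $e\mapsto w_eb_{k(e)}$ is a circulation.*
3. *Every type occurs on an edge of weight one.*

*The graph has at most $r(|Z\cap\mathbb Z^d|+1)$ edges.*

The weights are values of smoothed box splines. Equation (1) below is the standard differentiation formula for these splines [4, Chapter I].

*Proof.* Choose $\delta>0$ smaller than the distance from $Z$ to every lattice point outside $Z$. Let $\psi\ge0$ be a smooth function on $\mathbb R^d$, supported in the ball of radius $\delta$ about the origin, with $\psi(0)>0$. Define
$$\rho(v)=\int_{[0,1]^r}\psi(v-At)\,dt.$$
Let $w_k(v)$ be the integral of the same function over the facet $t_k=0$ of the cube. The integral over the facet $t_k=1$ is then $w_k(v-a_k)$. The fundamental theorem of calculus in $t_k$ gives
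$$w_k(v)-w_k(v-a_k)=\langle\nabla\rho(v),a_k\rangle.\tag{1}$$

For each $v\in\mathbb Z^d$ with $w_k(v)>0$, draw an edge of type $k$ and weight $w_k(v)$ from $v$ to $v+a_k$. Both ends are within $\delta$ of $Z$, so both lie in $Z$. For $b\in\ker A$, the net outflow at $v$ is
$$\sum_kb_k\big(w_k(v)-w_k(v-a_k)\big)=\langle\nabla\rho(v),Ab\rangle=0.$$
Keep only the connected component of the origin. It contains every type, because $w_k(0)>0$ for all $k$.

On this fixed graph, condition (2) is a homogeneous rational linear system in the weights. It has a positive real solution, so it has a solution in integers that are all at least two. Finally, split each of the $r$ edges leaving the origin into two parallel edges with the same total weight, one of them of weight one. ∎

**Example 3.2.** Let $A=\begin{pmatrix}2&3\end{pmatrix}$, so that $Z=[0,5]$. Before the final splitting, we may take

- the edges $0\to2,\ 1\to3,\ 2\to4,\ 3\to5$ with weights $2,4,4,2$;
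- the edges $0\to3,\ 1\to4,\ 2\to5$ with weights $3,6,3$.

The kernel vector $(3,-2)$ gives the flows $6,12,12,6$ and $-6,-12,-6$. These balance at all six vertices.

## 4. Simulating a Log-Affine Model

Fix a model $(A,c)$ and let $H$ be as in Proposition 3.1. We subdivide each edge of $H$ and give each resulting node a row, a column and a large diagonal count. The large diagonal is borrowed from Orden's reduction of transshipment problems to transportation problems [12].

The *nodes* are the vertices and the edges of $H$. A vertex $v$ has *level* $\ell(v)=2v_1$, twice its first coordinate. An edge $e$ from $v$ to $v'$ has level $\ell(e)=\ell(v)+1$. Since the first row of $A$ is all ones, $\ell(v')=\ell(e)+1$.

Index both the rows and the columns by the nodes. The pattern $S$ has three kinds of cells:

- the *diagonal cells* $(i,i)$;
- the *arcs* $(v,e)$ and $(e,v')$, for each edge $e$ from $v$ to $v'$;
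- the *long cells* $(i,j)$ with $\ell(j)\ge\ell(i)+2$.

Let $S_0$ be the pattern without the long cells.

**Lemma 4.1.** *The pattern $S$ is chordal bipartite, and $S_0$ has no 4-cycles.*

*Proof.* In $S_0$, the row of an edge $e$ from $v$ to $v'$ meets only the columns $e$ and $v'$. No other row meets both of these. The rows of two distinct vertices share no column. So $S_0$ has no 4-cycles.

Suppose $G_S$ has a chordless cycle of length at least six, and let $l$ be the least level of a row on it. A row of level at least $l+2$ has its neighborhood inside that of every row of level $l$. Two rows of the cycle cannot share two columns of the cycle, so all its rows have level $l$ or $l+1$.

A column of level at most $l$ meets at most one of these rows. A column of level at least $l+3$ meets all of them, and there are at least three. So all columns of the cycle have level $l+1$ or $l+2$.

Let the cycle have $a\ge1$ rows of level $l$ and $b$ columns of level $l+2$. Among the nodes of level $l+1$, the only cells are diagonal. Hence each row of level $l+1$ on the cycle meets one of the $b$ columns. Likewise, each column of level $l+1$ on the cycle meets one of the $a$ rows.

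If $b=0$, the cycle therefore consists of arcs from level $l$ to level $l+1$. This is impossible, because one of these levels consists of edges of $H$, and each of those lies on at most one such arc.

If $b\ge1$, the $a$ rows and the $b$ columns are all adjacent, so $a,b\in\{1,2\}$. The cycle then has at most $a(2-b)$ other columns and at most $b(2-a)$ other rows. Its length is at most $3a+3b-2ab\le5$, a contradiction. ∎

We now specify the data. Let $D$ be the diagonal table with
$$D_{vv}=1\ \text{ for vertices }v,\qquad D_{ee}=(w_ec_{k(e)})^2\ \text{ for edges }e.$$
For $u\in\mathbb R^r_{>0}$, let $U(u)$ have the entry $w_eu_{k(e)}$ on both arcs of each edge $e$, and zero elsewhere.

**Lemma 4.2.** *Let $\hat u=\operatorname{Fit}_{A,c}(u)$. On either $S$ or $S_0$, the fitted table of $ND+U(u)$ exists for all $N>0$. Its entries on the two arcs of an edge $e$ tend to $w_e\hat u_{k(e)}$ as $N\to\infty$.*

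*Proof.* The data are positive on $S_0$, and $G_{S_0}$ is connected. Each long cell therefore closes a cycle with cells of $S_0$. Alternately adding and subtracting small amounts around these cycles gives a positive table on $S$ with the same margins. This proves existence.

For the limit, we compare a product table $P$ with a table $T$ that has the correct margins. Write $\hat u_k=c_k\exp\langle a_k,\beta\rangle$. Put $\pi_v=\exp(2\langle v,\beta\rangle)$ for a vertex $v$, and $\pi_e=\pi_vw_e\hat u_{k(e)}$ for an edge $e$ leaving $v$. Define
$$P_{ij}=D_{ii}\,N^{1+\ell(i)-\ell(j)}\,\frac{\pi_j}{\pi_i}.$$
This is a product table. Its diagonal entries are $ND_{ii}$, and its entries on long cells are $O(1/N)$. For an edge $e$ of type $k$ from $v$ to $v'=v+a_k$,
$$P_{ve}=w_e\hat u_k,\qquad P_{ev'}=\frac{(w_ec_k)^2\exp(2\langle a_k,\beta\rangle)}{w_e\hat u_k}=w_e\hat u_k.$$

Since $u-\hat u\in\ker A$, Proposition 3.1 shows that $U(u)-U(\hat u)$ is a circulation on the subdivided graph. In other words, its $i$th row and its $i$th column have the same sum $d_i$. So the table
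$$T=ND+U(\hat u)+\operatorname{diag}(d_i)$$
has the same margins as $ND+U(u)$. It is nonnegative for large $N$.

The tables $T$ and $P$ agree on the arcs. Each long cell contributes $O(1/N)$ to $\mathrm{KL}(T,P)$. So does each diagonal cell, where the two entries are $ND_{ii}+d_i$ and $ND_{ii}$.

Let $\hat T$ be the common fitted table of $T$ and $ND+U(u)$. By Lemma 2.3, $\mathrm{KL}(T,\hat T)=O(1/N)$, so each of its summands tends to zero. On an arc, $T_{ij}$ is a fixed positive number. Hence $\hat T_{ij}\to T_{ij}$ there. ∎

*Proof of Theorem 1.2.* Let $z_k$ be an arc of an edge of type $k$ and weight one, and apply Lemmas 4.1 and 4.2. ∎

**Example 4.3.** For $A=\begin{pmatrix}1&1\end{pmatrix}$, we may take $H$ to be two parallel edges of weight one. With dots for structural zeros, the data are
$$\begin{pmatrix}N&u_1&u_2&0\\ \cdot&c_1^2N&\cdot&u_1\\ \cdot&\cdot&c_2^2N&u_2\\ \cdot&\cdot&\cdot&N\end{pmatrix}.$$
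The graph is a double square with two pendant edges. In the cells that hold $u_k$, the fitted values tend to $c_k(u_1+u_2)/(c_1+c_2)$.

**Remark 4.4.** The quantity $\ell(j)-\ell(i)$ is nonnegative on $S$ and vanishes exactly on the diagonal. So the diagonal defines a facial submodel in the sense of [7], and this submodel is saturated. By homogeneity, the limit in Lemma 4.2 is the first-order term of $\operatorname{Fit}_S(D+\varepsilon U(u))$ as $\varepsilon\to0^+$. Thus every log-affine MLE appears as a derivative of a two-way MLE at a face on which estimation is trivial.

## 5. Algebraic Functions as Fitted Values

To prove Theorem 1.3, we combine Theorem 1.2 with the following result.

**Proposition 5.1.** *Let $f$ be positive, analytic and algebraic on $\Delta$. Then there are a log-affine model $(A,c)$ and positive vectors $u_1,\dots,u_q$ such that $f(x)=\operatorname{Fit}_{A,c}(\sum_ix_iu_i)_1$ for all $x\in\Delta$.*

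The cells of this model will be the terms of a Laurent polynomial with positive coefficients. Its sufficient statistics will be the value of the polynomial and its derivatives in logarithmic coordinates.

We use two classical theorems. Recall that an analytic algebraic function on a connected open semialgebraic set is called a *Nash function*.

- **Pólya's theorem** [11, Theorem 56]. If a form is positive on the closed standard simplex, then its product with every sufficiently high power of the sum of the variables has all coefficients strictly positive.
- **The Artin–Mazur theorem** [3, Theorem 8.4.4]. For a Nash function $f$ on such a set, there is a Nash map $\eta$ on the same set whose graph is open in a nonsingular irreducible real algebraic set, such that $f(x)$ is a polynomial in $x$ and $\eta(x)$.

Choose a slightly larger closed simplex $\Delta'$, with $\Delta$ in its interior, on which $f$ is still positive and analytic. Its barycentric coordinates $\xi_1,\dots,\xi_q$ are linear forms in $x$ that are positive on $\Delta$. For variables $y_1,\dots,y_s$, write $\bar y=(y_1+\dots+y_s)/s$.

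The first lemma brings the equations for $f$ close to the trivial equations $y_l=1$.

**Lemma 5.2.** *There are integers $s,K\ge1$ with the following property. For every $\varepsilon>0$ there are positive functions $y_1(\xi),\dots,y_s(\xi)$ on $\Delta'$ and polynomials $Q_1,\dots,Q_s,P$ in $(\xi,y)$ such that:*

1. *at $y=y(\xi)$ we have $Q_l=0$, $\bar y=1$ and $P=f$;*
2. *$Q_l$ has degree at most $K$ in $y$, and for each $\xi\in\Delta'$ its coefficients are within $\varepsilon$ of those of $y_l-1$;*
3. *$P=P_0(\xi)+\delta y_1$, where $\delta>0$ and $P_0>0$ on $\Delta'$.*

*Proof.* Apply the Artin–Mazur theorem near $\Delta'$. Let $\Phi(\xi,\eta)$ be a vector of generators for the ideal of the algebraic set. The tangent spaces of a graph contain no nonzero vertical vector, so $\partial\Phi/\partial\eta$ has full column rank along the graph.

Adjoin $f$ as a further coordinate of $\eta$, and then adjoin the negative of the sum of all the coordinates of $\eta$, each with its defining equation. This preserves the rank condition. So we may assume that $\eta=(\eta_1,\dots,\eta_s)$ with $\eta_1=f$ and $\sum_l\eta_l=0$. Let $K$ be the degree of $\Phi$ in $\eta$.

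The matrix $J(\xi)=(\partial\Phi/\partial\eta)(\xi,\eta(\xi))$ has a continuous left inverse. By Weierstrass approximation, there is a polynomial matrix $B(\xi)$ such that $BJ$ is entrywise within $\varepsilon/(2s)$ of the identity on $\Delta'$. For $\delta>0$, choose polynomials $g_l(\xi)$ with $\sum_lg_l=0$ and $|g_l-\eta_l|\le\delta^2$ on $\Delta'$. Set
$$Q=\delta^{-1}B\,\Phi\big(\xi,g+\delta(y-\mathbf 1)\big),\qquad y(\xi)=\mathbf 1+\frac{\eta-g}{\delta},\qquad P=g_1-\delta+\delta y_1.$$
Then (1) holds. By Taylor expansion, the coefficients of $Q$ differ from those of $BJ\cdot(y-\mathbf 1)$ by $O(\delta)$, uniformly on $\Delta'$. For small $\delta$ this gives (2), (3) and the positivity of $y(\xi)$. ∎

Let $E$ be the set of nonconstant Laurent monomials $y^\alpha/y_l$ with $l\in[s]$, $\alpha\in\mathbb N^s$ and $|\alpha|\le2K$. Note that $y_1\in E$.

**Lemma 5.3.** *Given $s$ and $K$, there are $\varepsilon>0$ and a polynomial $h(t)$ divisible by $(t-1)^2$ with the following property. If each $Q_l(y)$ has degree at most $K$ and coefficients within $\varepsilon$ of those of $y_l-1$, then*
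$$\sum_{l=1}^s\frac{Q_l^2-\tfrac12Q_l\,(\bar y-1)+h(\bar y)}{y_l}\tag{2}$$
*is supported on $E\cup\{1\}$, and every monomial in $E$ has a positive coefficient.*

*Proof.* Let $h(t)=\kappa\sum_{j=2}^{2K}(t^j-jt+j-1)$. Choose $\kappa>0$ so small that $(1+t)/2+h(t)$ has positive coefficients in all degrees from $0$ to $2K$. When $Q_l=y_l-1$, expression (2) equals
$$\frac s2\,\bar y-\frac{3s}2+\sum_{l=1}^s\frac1{y_l}\Big(\frac{1+\bar y}2+h(\bar y)\Big).$$
Here every monomial in $E$ has a positive coefficient. For general $Q_l$ of degree at most $K$, the support of (2) lies in the finite set $E\cup\{1\}$. The claim follows by continuity of the coefficients. ∎

*Proof of Proposition 5.1.* Take $s,K$ from Lemma 5.2, then $\varepsilon,h$ from Lemma 5.3, and then $y(\xi),Q,P$ from Lemma 5.2. Let $I\subset\mathbb R[\xi,y^{\pm1},z^{\pm1}]$ be the ideal of Laurent polynomials vanishing on
$$\Gamma=\{(\xi,y(\xi),f(\xi)):\xi\in\Delta'\}.$$

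Put $\sigma=\xi_1+\dots+\xi_q$, which equals one on $\Gamma$. After multiplying their terms by powers of $\sigma$, we may assume that the $Q_l$ are homogeneous of a common degree $e$ in $\xi$, and that $P$ is homogeneous of degree $2e$ in $\xi$. Then
$$F=\sum_{l=1}^s\frac{Q_l^2-\tfrac12\sigma^eQ_l\,(\bar y-1)+\sigma^{2e}h(\bar y)}{y_l}$$
lies in $I^2$ and is homogeneous of degree $2e$ in $\xi$. By Lemma 5.3, the coefficient in $F$ of each monomial in $E$ is a form in $\xi$ that is positive on $\Delta'$.

By Pólya's theorem there is a $j$ such that $\sigma^j$ times each of these forms has all coefficients positive, and $\sigma^jP$ has nonnegative coefficients. Let $p=2e+j$ and
$$G=\frac{(z-\sigma^jP)^2}{z}+M_1\sigma^jF+M_2\sigma^p.$$
The negative terms of the first summand come from $-2\sigma^jP$. They involve only the monomials $\xi^\alpha y_1$ and $\xi^\alpha$ with $|\alpha|=p$. A large $M_1$ makes the coefficients of the former positive in $G$. After that, only the monomials $\xi^\alpha$ with $|\alpha|=p$ can have negative coefficients, and a large $M_2$ corrects these. Thus $G$ has nonnegative coefficients, and one of its terms is $z$.

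List the terms of $G$, beginning with $z$. Let $c$ be their vector of coefficients. Let the columns of $A$ be their exponent vectors, each preceded by a 1. For $x\in\Delta$, let $\mu(x)$ be the vector of their values at the corresponding point of $\Gamma$. All coordinates of that point are positive, so $\mu(x)$ lies in the model $(A,c)$.

The entries of $A\mu(x)$ are the values of
$$G,\qquad\xi_i\frac{\partial G}{\partial\xi_i},\qquad y_l\frac{\partial G}{\partial y_l},\qquad z\frac{\partial G}{\partial z}.$$
Since $G-M_2\sigma^p\in I^2$, these values are $M_2$, $pM_2\xi_i$, $0$ and $0$. They are linear in $x$ on $\Delta$. As $\mu_1=f$, Corollary 2.2 completes the proof. ∎

*Proof of Theorem 1.3.* Fitted values are semialgebraic functions of the data, and so are their limits. Hence a simulated analytic function is algebraic. The converse in (2) follows from Proposition 5.1 and Theorem 1.2.

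For (1), substitute $ND+\sum_ix_iU_i$ into the reduced formula of Remark 2.5. Each factor is either asymptotic to a positive constant times $N$, or is a linear form in $x$ that does not involve $N$. So a finite positive limit is a ratio of products of linear forms.

Conversely, let $f$ be such a ratio, written in lowest terms on the affine span of $\Delta$. Since $f$ is positive and analytic, no factor vanishes on $\Delta$. Inserting factors $x_1+\dots+x_q$ and rescaling, we can write a positive multiple of $f$ as
$$\frac{\alpha_0\alpha_1\cdots\alpha_k}{\gamma_1\cdots\gamma_k},$$
where $k\ge1$ and the linear forms satisfy $\alpha_l>0$ and $\gamma_l>\alpha_{l-1}+\alpha_l$ on $\Delta$.

Take $S=\{(i,j):0\le i,j\le k,\ i\le j+1\}$. Its rows have nested neighborhoods, so it is doubly chordal bipartite. Put $\alpha_l$ in cell $(l,l)$, put $\gamma_l-\alpha_{l-1}-\alpha_l$ in cell $(l,l-1)$, and put zero elsewhere. The support is a spanning path, so the fitted table exists as in Lemma 4.2.

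The maximal cliques through $(0,k)$ are $\{0,\dots,l\}\times\{l-1,\dots,k\}$ for $1\le l\le k$, with sums $\gamma_l$. Their maximal intersections have sums $\alpha_1,\dots,\alpha_{k-1}$. Row $0$ and column $k$ have sums $\alpha_0$ and $\alpha_k$. So the fitted value at $(0,k)$ is the displayed ratio, and rescaling the table gives $f$. ∎

## 6. A Lower Bound on the Size of the Table

We bound the order to which a simulated function can vanish. No assumption is made on the pattern.

**Proposition 6.1.** *Let $S$ have size $L$. Consider nonnegative tables $D,U_0,U_1$ such that $ND+U_0+\tau U_1$ has a fitted table for all $N,\tau>0$. Suppose that at some cell*
$$\lim_{N\to\infty}\operatorname{Fit}_S(ND+U_0+\tau U_1)_{ij}\sim C\tau^k\quad\text{as }\tau\to0^+,$$
*where $C>0$. Then $|k|\le L-1$.*

The proof contracts cycles of dominant cells, in the manner of max-balancing [14].

*Proof.* Write the fitted table as $(s_it_j)$, with one factor normalized to 1 in each component of $G_S$. Each factor is a positive semialgebraic function of $(N,\tau)$. By Puiseux expansion, first in $1/N$ and then in $\tau$, such a function $g$ has a *magnitude* $N^a\tau^b$. This means that
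$$\lim_{\tau\to0^+}\lim_{N\to\infty}\frac{g}{N^a\tau^b}$$
is finite and nonzero. Magnitudes are ordered first by $a$ and then by $-b$. A sum of positive functions has the largest magnitude among its terms.

For a row $i$, let $\varphi(i)$ be the exponent of $\tau$ in the magnitude of $s_i$. For a column $j$, let $\varphi(j)$ be that exponent for $1/t_j$. The exponent for the cell $ij$ is then $\varphi(i)-\varphi(j)$. For a set $Y$ of vertices of $G_S$, put $\omega(Y)=\max_Y\varphi-\min_Y\varphi$.

Starting from singletons, we coarsen a partition of the vertices while keeping $\omega(Y)\le|Y|-1$ for every class $Y$. Suppose some cells join different classes. Among them, call those of largest magnitude *dominant*, and let that magnitude be $N^a\tau^b$. Direct each cell from the class of its row to the class of its column.

*Case 1: the dominant cells contain a directed cycle of classes $Y_1,\dots,Y_p$.* Let $W=\sum_l\omega(Y_l)$. Take vertices $v,v'$ in different classes of the cycle, with $h$ steps from the class of $v$ to that of $v'$. Following the two parts of the cycle gives
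$$|\varphi(v)-\varphi(v')-hb|\le W,\qquad|\varphi(v')-\varphi(v)-(p-h)b|\le W.$$
Whatever the sign of $b$, these imply $|\varphi(v)-\varphi(v')|\le W$. So we may merge the classes of the cycle.

*Case 2: there is no such cycle.* Then some class $Y$ has a dominant cell leaving it and none entering it. The fitted values leaving $Y$, minus those entering $Y$, therefore total a quantity of magnitude $N^a\tau^b$. This quantity equals the row margins in $Y$ minus the column margins in $Y$, which is an affine function of $(N,\tau)$. Hence $b\in\{0,1\}$. If a dominant cell joins $Y$ to $Y'$, then
$$\omega(Y\cup Y')\le\omega(Y)+\omega(Y')+1,$$
so we may merge these two classes.

When the process ends, every cell lies within one class. Its exponent therefore has absolute value at most $L-1$. ∎

**Lemma 6.2.** *Consider a log-linear model for which $\ker A$ is spanned by a vector $b$ with $b_1=1$. Suppose $k=\frac12\sum_l|b_l|>1$. Then every pattern that simulates the model has size at least $k+1$.*

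*Proof.* Since $\sum_lb_l=0$, we have $k=\sum_{b_l<0}|b_l|$. Take $u_l=\tau$ if $l=1$ or $b_l<0$, and $u_l=1$ otherwise. The fitted vector is $\hat u=u-\alpha b$ for some real $\alpha$. Positivity of $\hat u$ forces $\alpha=O(\tau)$ as $\tau\to0^+$. The model equation $\prod_l\hat u_l^{b_l}=1$ then reads
$$\tau-\alpha=\hat u_1=(1+o(1))\prod_{b_l<0}(\tau+\alpha|b_l|)^{|b_l|}.$$
The right side is $O(\tau^k)$, so $\alpha/\tau\to1$. It follows that $\hat u_1\sim C\tau^k$ with $C>0$. Now apply Proposition 6.1. ∎

*Proof of Theorem 1.4.* For the upper bound, we use Stanley's formula [15, Theorem 2.2]. It expresses $|Z\cap\mathbb Z^d|$ as a sum over the linearly independent sets of columns of $A$, where each set contributes the greatest common divisor of its maximal minors. For a 0/1 matrix, Hadamard's inequality bounds this sum by $2^rr^{r/2}$. By Proposition 3.1, the chordal bipartite pattern of Section 4 has size at most $r^{(1/2+o(1))r}$.

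For the lower bound, Alon and Vu [1] constructed invertible 0/1 matrices $B$ of order $n$ whose inverses have an entry of absolute value $n^{(1/2+o(1))n}$. Let $n=r-2$, and let this entry lie in column $j$ of $B^{-1}$. With $\mathbf e_j$ the $j$th standard basis vector, set
$$A=\begin{pmatrix}1&\mathbf 1^T&1\\ \mathbf e_j&B&0\end{pmatrix}.$$
Its kernel is spanned by a vector $b=(1,-B^{-1}\mathbf e_j,b_r)$. Since the entries of $b$ sum to zero,
$$\tfrac12\sum_l|b_l|\ge\max_l|b_l|\ge n^{(1/2+o(1))n}.$$
Lemma 6.2 gives the required bound. ∎

## 7. Exact Simulations

A logistic regression model with covariate vectors $a_1,\dots,a_r$ has data $u_k^+,u_k^->0$, which count successes and failures. Let $A$ be the matrix of covariates. The fitted values are determined by
$$\hat u_k^++\hat u_k^-=u_k^++u_k^-,\qquad\hat u_k^+/\hat u_k^-=\exp\langle a_k,\beta\rangle,\qquad A\hat u^+=Au^+.$$
It is classical that a Bradley–Terry model is both a logistic regression model and a quasi-independence model [10]. Theorem 1.5(1) goes in the opposite direction.

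*Proof of Theorem 1.5(1).* Apply Proposition 3.1 to $A$. Take one row for each edge of $H$ and one column for each vertex. For an edge $e$ of type $k$ from $v$ to $v'$, place $w_eu_k^-$ in cell $(e,v)$ and $w_eu_k^+$ in cell $(e,v')$.

Replacing $u$ by $\hat u$ gives a product table, with column factors $\exp\langle v,\beta\rangle$. The row sums do not change. The change in each column sum is the net inflow of $e\mapsto w_e(\hat u^+-u^+)_{k(e)}$, which is a circulation. So the new table is the fitted table. The rows of weight one contain all the values $\hat u_k^\pm$. ∎

For the second part, consider product tables on chordal bipartite patterns whose entries are functions on $\Delta$ and whose margins are linear. Let $\mathcal F$ be the set of functions that occur as an entry of such a table. By Corollary 2.2, each function in $\mathcal F$ is simulated exactly by a chordal bipartite pattern. The set $\mathcal F$ contains the positive linear forms and is closed under multiplication by positive constants.

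**Lemma 7.1.** *Suppose $g=\sum_i\alpha_i=\sum_j\gamma_j$, where the sums are finite and all $\alpha_i,\gamma_j\in\mathcal F$. Then $g$ and all $\alpha_i\gamma_j/g$ belong to $\mathcal F$.*

*Proof.* Start with the full product table whose row factors are the $\alpha_i$ followed by $g$, and whose column factors are the $\gamma_j/g$ followed by 1. In block form it is
$$\begin{pmatrix}\alpha_i\gamma_j/g&\alpha_i\\ \gamma_j&g\end{pmatrix}.$$
Its row sums are $2\alpha_i$ and $2g$, and its column sums are $2\gamma_j$ and $2g$.

At each border cell $\alpha_i$ or $\gamma_j$, attach two copies of a table witnessing that its value lies in $\mathcal F$. To attach a copy, identify its distinguished cell, row and column with those of the border cell, and keep its other rows and columns new. The result is still a product table, since the row and column factors of the copy can be rescaled reciprocally to match.

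Modulo linear forms, each copy subtracts the value of the border cell from its row sum and from its column sum. So all margins are now linear.

Gluing along an edge preserves chordal bipartiteness. Indeed, a cycle that lies in neither piece has the common edge as a chord. ∎

*Proof of Theorem 1.5(2).* Let $P$ be a polynomial that is positive on $\Delta$. It is positive on a slightly larger simplex, whose barycentric coordinates $\xi_i$ belong to $\mathcal F$. Apply Lemma 7.1 repeatedly with $g=1$, taking the $\alpha_i$ to be the terms of $(\sum_i\xi_i)^k$ and $\gamma_j=\xi_j$. This shows that all monomials in $\xi$ belong to $\mathcal F$. The lemma also shows that $\mathcal F$ is closed under addition. So $P\in\mathcal F$ by Pólya's theorem.

Now let $P$ and $Q$ be polynomials that are positive on $\Delta$. For small $\varepsilon>0$, all four summands in
$$Q=\varepsilon P+(Q-\varepsilon P)=\varepsilon+(Q-\varepsilon)$$
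are positive on $\Delta$ and hence belong to $\mathcal F$. Lemma 7.1 gives $\varepsilon^2P/Q\in\mathcal F$, and so $P/Q\in\mathcal F$. ∎

We do not know whether the limit can always be removed.

**Question 7.2.** Is every positive, analytic, algebraic function on $\Delta$ simulated exactly by some pattern?
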